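# WHEN LOCAL STEPS PAY: MAXIMIZER PLACEMENT AND THE ROUND COMPLEXITY OF VERTICAL MINIMAX LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical minimax learning, each party owns one block of the variables and can differentiate the objective only in that block. We determine when $Q$ local oracle calls per round reduce the number of communication rounds. The answer depends on who holds the maximization variable. If the server holds it and $Q$ is large enough, minimax learning takes as few rounds as plain minimization: $\Theta(\sqrt\kappa\log(1/\epsilon))$ for strongly convex–strongly concave problems, and $\Theta(1/\epsilon)$, independently of $\kappa$, for nonconvex–strongly concave problems. Both rates lie a factor $\sqrt\kappa$ below the best previous round bounds and the first-order oracle lower bounds. If the clients share the maximization variable, every randomized protocol must pay this factor, even with exponentially many local steps and unrestricted messages. For the server placement, the gain begins when $Q$ reaches the model dimension, up to dimension-free factors. For two richer local oracles we obtain the whole trade-off between $Q$ and rounds, up to logarithms. Bidirectional compression with contraction parameter $\omega$ costs a factor $\widetilde\Theta(\omega^{-1})$.

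## 1 INTRODUCTION

Vertical federated learning (VFL) trains one model whose parameter blocks belong to different clients. Fairness constraints and adversarial training lead to problems of the form

$$\min_{x=(x_1,\dots,x_K)}\ \max_{y\in\mathcal Y}F(x,y).\tag{1}$$

We consider strongly convex–strongly concave (SC–SC) and nonconvex–strongly concave (NC–SC) objectives with condition number $\kappa$.

**Two settings.** Anonymous (2026) distinguishes two placements of the maximizer.

1. In the *global-y* setting the server owns $y$, as with fairness multipliers.
2. In the *local-y* setting client $i$ owns a block $y_i$, as with perturbations of its features.

**Local updates and compressed communication.** That paper analyzes methods with $Q$ local steps and bidirectional error feedback. Its round bounds do not improve with $Q$, and its SC–SC bounds are the same for both placements. Better bounds follow from running an optimal centralized method with one gradient per round, which uses no local steps at all. This leaves the main question open: *can local computation take the number of rounds below the centralized gradient complexity, and how much computation does that require?*

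**Our approach and contributions.** The algorithm starts from the identity

$$F(x,y)=F(x,y^0)+S(x,y),\qquad S(x,y)=\int_0^1\langle\nabla_yF(x,y^0+t(y-y^0)),\,y-y^0\rangle\,dt.\tag{2}$$

A party that owns all of $y$ can recover $S$ from its own partial gradients. It can therefore simulate how the clients would react to a change in $y$. It lacks only one smooth function of $x$, and only that function requires communication. When both variables are split, every party is blind to part of the coupling, and we prove that no substitute for this simulation exists.

- **Separation of the placements.** Let $N$ be the gradient complexity of plain minimization. With enough local work, global-y takes $\Theta(N)$ rounds, while local-y takes $\widetilde\Theta(\sqrt\kappa N)$ (Theorem 1).
- **The value of a local step.** Let $d=\dim x$. With partial gradients alone, the global-y speedup appears at $Q\approx d$. If parties also see their own loss values, the deterministic round complexity is $\widetilde\Theta\big(N+\sqrt\kappa N/(1+Q/d)\big)$. If they can backpropagate through those losses, it is $\widetilde\Theta(N+\sqrt\kappa N/Q)$, also for randomized protocols (Theorem 2).
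- **Bidirectional compression.** The optimal overhead is $\omega^{-1}$, up to logarithms. In global-y it multiplies only the term $N$ (Theorem 3).

Table 1: Rounds with partial-gradient oracles and exact exchange.

| Setting | Anonymous (2026) | Best previous | This paper, large $Q$ |
|---|---|---|---|
| Global-y, SC–SC | $\widetilde O(\kappa^2\log\rho)$ | $O(\kappa\log\rho)$ | $\Theta(\sqrt\kappa\log\rho)$ |
| Global-y, NC–SC | $O(\kappa\rho)$ | $\widetilde O(\sqrt\kappa\,\rho)$ | $\Theta(\rho)$ |
| Local-y, SC–SC | $\widetilde O(\kappa^2\log\rho)$ | $O(\kappa\log\rho)$ | $\Omega(\kappa\log\rho)$ |
| Local-y, NC–SC | $O(\kappa^2\rho)$ | $\widetilde O(\sqrt\kappa\,\rho)$ | $\Omega(\sqrt\kappa\,\rho)$ |

Note: $\rho\propto1/\epsilon$ is the relative accuracy defined in Section 3.

## 2 RELATED WORK

**Local updates for block-partitioned problems.** FedBCD uses stale-block local steps for vertical minimization (Liu et al., 2022). Zindari et al. (2025) show that such steps save rounds in weakly coupled games. The closest work is Luo et al. (2026). For two-agent convex–concave problems with coupling constant $L_{xy}$ and initial distances $D_x,D_y$, they obtain $O(L_{xy}D_xD_y/\epsilon)$ rounds and prove this optimal among gradient-span methods. We use their general model of a distributed method, with a query budget and without the span restriction. Removing that restriction changes the rate (Remark 2).

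**Minimax complexity and sliding.** Up to logarithms, the gradient complexity is $\kappa\log\rho$ in SC–SC and $\sqrt\kappa\,\rho$ in NC–SC (Lin et al., 2020; Zhang et al., 2021; 2022). Sliding methods count the gradients of different summands separately, given a splitting and a full gradient oracle for each summand (Lan, 2016; Podlipnova et al., 2026). Our outer loop is a form of the accelerated extragradient sliding of Kovalev et al. (2022), which builds on Monteiro & Svaiter (2013). What we add is that (2) produces a suitable splitting, and its oracle, from partial gradients alone. The underlying fact about payoff differences is familiar from potential games (Monderer & Shapley, 1996). Our randomized gradient estimator adapts that of Shamir (2017).

**Lower bounds and compression.** We build on resisting oracles (Nemirovski & Yudin, 1983), quadratic chains (Nesterov, 2018), and the nonconvex chain of Carmon et al. (2021). Alternating the links between machines follows Arjevani & Shamir (2015). Flattening links near zero follows Woodworth & Srebro (2016); saddle-point versions appear in Novoselov et al. (2026) and Podlipnova et al. (2026). Our flattening must also preserve which party can see which link. For compression we use the tracker of Richtárik et al. (2021), with the repetition and common-erasure arguments of Huang et al. (2022).

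## 3 MINIMAX VFL WITH EXACT COMMUNICATION

**Problem classes.** Client $i\in[K]$ owns an unconstrained block $x_i$, and $d=\dim x$. In global-y the server, party $0$, owns $y$. In local-y we have $K\ge2$, client $i$ also owns $y_i$, and the server owns no variables. Write $z=(x,y)$, and let $z_i$ be everything party $i$ owns. Define

$$\Phi(x)=\max_{y\in\mathcal Y}F(x,y),\qquad \Phi^\star=\inf\Phi,\qquad \mathrm{Gap}(x,y)=\Phi(x)-\min_{x'}F(x',y).$$

**Assumption 1 (Regularity).** The set $\mathcal Y$ is nonempty, closed, convex and public. The gradient $\nabla F$ is $L$-Lipschitz on feasible points, and $F(x,\cdot)$ is $\mu$-strongly concave. In SC–SC, $F(\cdot,y)$ is $\mu$-strongly convex. In NC–SC, $\Phi^\star>-\infty$.

**Convergence criteria.** Let $\kappa=L/\mu$. A feasible starting point $z^0$ and a bound $\Delta$ are given.

| Class | Initial bound | Goal | $\rho$ | $N$ | $\Lambda$ |
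|---|---|---|---|---|---|
| SC–SC | $\mathrm{Gap}(z^0)\le\Delta$ | $\mathrm{Gap}(z)\le\epsilon$ | $\Delta/\epsilon$ | $\sqrt\kappa\log\rho$ | $\log\kappa$ |
| NC–SC | $[\Phi(x^0)-\Phi^\star]+[\Phi(x^0)-F(z^0)]\le\Delta$ | $\lVert\nabla\Phi(x)\rVert^2\le\epsilon$ | $L\Delta/\epsilon$ | $\rho$ | $\log\rho$ |

Throughout, $\kappa$ exceeds a universal constant and $\rho\ge\kappa^3$. We write $P=(K\rho)^C$ for a sufficiently large universal $C$. This factor does not depend on the dimensions.

**Local oracles.** Let $S_i(z)=F(z)-F(z_i^0,z_{-i})$. As in (2), this function is determined by $\nabla_{z_i}F$, and $S_0=S$ in global-y. Party $i$ may query any feasible point $z$. We consider three increasingly strong answers.

- **G (gradient):** $\nabla_{z_i}F(z)$.
- **V (value):** $\nabla_{z_i}F(z)$ and $S_i(z)$.
- **B (backpropagation):** $S_i(z)$ and its full gradient $\nabla S_i(z)$.

Suppose party $i$ holds a loss that differs from $F$ by terms not involving $z_i$. Evaluating that loss and its block gradient gives V. Differentiating it in all arguments gives B.

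**Protocols.** In each round, every party makes at most $Q$ adaptive queries, and then an uplink and a downlink take place. Server queries count toward this budget. A randomized protocol must succeed with probability at least $2/3$ on every instance. Our algorithms send at most one point or one partial gradient per link and direction in a round. Our lower bounds allow arbitrary messages and assume high dimension:

> **(H)** Each block $x_i$, $y$ or $y_i$ has dimension at least $P\log(2Q)$. In global-y, also $\dim y\ge Kd$.

Condition (H) allows $Q$ to be exponential in the block dimensions.

**Algorithm.** Put $f(x)=F(x,y^0)$. For a center $w$, define

$$F_w(x,y)=S(x,y)+\langle\nabla f(w),x-w\rangle+2L\|x-w\|^2.\tag{3}$$

**Algorithm 1** (Server-side simulation)

Set $x=v=x^0$. Use $\theta=1/(4\sqrt\kappa)$ in SC–SC and $\theta=0$ in NC–SC. Repeat:

1. Set $w=(x+\theta v)/(1+\theta)$.
2. The clients upload their blocks of $\nabla f(w)=\nabla_xF(w,y^0)$.
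3. The server finds a feasible $(\hat x,\hat y)$ within distance $\zeta$ of the saddle point of $F_w$.
4. The clients upload their blocks of $\hat g=\nabla_xF(\hat x,\hat y)$.
5. Set $x\leftarrow\hat x$ and $v\leftarrow(1-\theta)v+\theta(\hat x-\hat g/\mu)$.

Appendix A.2 specifies $\zeta$, the inner solver, and the stopping and restart rules.

**Theorem 1 (Placement determines the round complexity).** *Suppose Assumption 1 holds and the oracle is G. The lower bounds below assume (H) and apply to all randomized protocols.*

(i) ***Global-y, many local steps.*** *If $Q\ge dP$, then $O(N)$ rounds suffice. If $Q\ge d^2P$, they suffice deterministically. Every protocol needs $\Omega(N)$ rounds, even with oracle B.*

(ii) ***Global-y, few local steps.*** *If $Q\le d/P$, every protocol needs $\Omega(\sqrt\kappa N)$ rounds, even with oracle V.*

(iii) ***Local-y.*** *Every protocol needs $\Omega(\sqrt\kappa N)$ rounds, even with oracle B.*

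*In both settings, $O(\sqrt\kappa N\Lambda^2)$ rounds suffice with $Q=1$.*

**Theorem 2 (Trade-off between local steps and rounds).** *Consider global-y under Assumption 1 and (H). Set $q=1+Q/d$ for deterministic protocols with oracle V. Set $q=Q$ for deterministic or randomized protocols with oracle B. In each case, the optimal number of rounds $T^\star$ satisfies*

$$cN\Big(1+\frac{\sqrt\kappa}{q}\Big)\le T^\star\le CN\Big(1+\frac{\sqrt\kappa\,\Lambda^2}{q}\Big)$$

*with universal constants $c,C>0$.*

**Remark 1 (Interpretation of local steps).** Up to logarithms, the speedup is linear in $Q$ on $d\le Q\le d\sqrt\kappa$ for V, and on $1\le Q\le\sqrt\kappa$ for B. The curve is flat elsewhere. The proof of Theorem 1(iii) covers every ownership pattern in which both $x$ and $y$ are split into large blocks. For unconstrained SC–SC problems, the roles of $x$ and $y$ are symmetric. There, $O(N)$ rounds are attainable exactly when one party owns all of $x$ or all of $y$.

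The same arguments resolve the two-agent problem with separate constants. Let $\mu_x,\mu_y$ be the curvature moduli and $L_x,L_y,L_{xy}$ the block smoothness constants. Put $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$.

**Corollary 1 (Two agents).** *Consider unconstrained SC–SC problems with $K=1$, $\dim y=d$, oracle G, and $\rho\ge\max\{\kappa_x,\kappa_y,\kappa_{xy}\}^3$. Suppose $Q\ge dP$, (H) holds, and*

$$\chi=\min\{\sqrt{\kappa_x},\sqrt{\kappa_y},\kappa_{xy}\}$$

*exceeds a universal constant. Then the optimal number of rounds is $\Theta(\chi\log\rho)$.*

The gradient lower bound of Zhang et al. (2022) is governed by the maximum of these three quantities. Communication is governed by their minimum.

**Remark 2 (Relation to gradient-span methods).** Take an unconstrained convex–concave problem with a saddle point within distances $D_x,D_y$ of $z^0$. Add $\frac{\epsilon}{4D_x^2}\|x-x^0\|^2-\frac{\epsilon}{4D_y^2}\|y-y^0\|^2$. A point with gap $\epsilon/2$ for the new problem has gap at most $\epsilon$, over the two balls, for the original one. The upper bound in Corollary 1 therefore gives

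$$\widetilde O\Big(1+\sqrt{\min\{L_xD_x^2,L_yD_y^2\}/\epsilon}\Big)$$

rounds, with polynomial local work. Gradient-span methods need $\Omega(L_{xy}D_xD_y/\epsilon)$ rounds (Luo et al., 2026, Theorem 15).

**Remark 3 (The server's interface).** The speedup requires that the server can query its oracle at values of $x$ that it chooses. The theory in Anonymous (2026) gives the server such access, since it maximizes $F(\hat u,\cdot)$ at reconstructed client states $\hat u$. A server that sees only embeddings produced by private client networks does not have this oracle.

## 4 BIDIRECTIONAL ERROR FEEDBACK

**Assumption 2 (Contractive compression).** After one exact initial exchange, each link carries one compressed vector per direction and round. Conditionally on the preceding history, $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\omega)\|u\|^2$.

**Tracking.** To deliver a vector $u$, the sender holds it fixed for several rounds. In each of them, both endpoints apply the update

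$$\hat u\leftarrow\hat u+\mathcal C(u-\hat u).\tag{4}$$

The trackers start exactly at $z^0$ and $\nabla_{z_i}F(z^0)$.

**Theorem 3 (Round complexity under compression).** *Under Assumptions 1 and 2, the following round counts suffice, up to powers of $\log(K\rho)$.*

(i) ***Global-y.*** *$N/\omega$ with oracle G and $Q\ge dP$, and $N/\omega+\sqrt\kappa N/Q$ with oracle B.*

(ii) ***Local-y.*** *$\sqrt\kappa N/\omega$, with any of the three oracles and any $Q\ge1$.*

*If (H) holds with $Q/\omega$ in place of $Q$, there is a compressor for which every randomized protocol needs a constant multiple of these counts.*

## 5 CONCLUSION

Given enough local computation, a maximizer held by one party adds nothing to the order of the round complexity. A split maximizer costs a factor $\sqrt\kappa$ that local computation cannot remove. One range remains unresolved: for randomized protocols with oracle G or V, we locate the transition between $d/P$ and $dP$ but do not determine its shape.

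## A COMPLETE PROOFS

### A.1 Notation and standard facts

The letters $c,C$ denote positive universal constants that may change between occurrences. Translating and rescaling $z$, and rescaling $F$, preserve $\kappa$, $\rho$ and the round complexity. We always take $z^0=0$.

We use three standard facts.

- The maximizer $y^\star(x)$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xF(x,y^\star(x))$, and $\Phi$ is $2\kappa L$-smooth. Also, $\frac\mu2\|y-y^\star(x)\|^2\le\Phi(x)-F(x,y)$.
- A nonnegative $M$-smooth function $g$ on $\mathbb R^d$ satisfies $\|\nabla g\|^2\le2Mg$. Hence $\sqrt g$ is $\sqrt{M/2}$-Lipschitz.
- A uniform unit vector $v\in\mathbb R^D$ and a fixed $u$ satisfy

$$\Pr\big(|\langle v,u\rangle|>\delta\|u\|\big)\le2e^{-D\delta^2/2}.\tag{5}$$

### A.2 Analysis of Algorithm 1

Normalize $L=\Delta=1$, so that $\mu=1/\kappa$ and $\epsilon=1/\rho$. Let $H=\Phi-f\ge0$. In both classes, $\Phi(0)-\Phi^\star\le1$ and $H(0)\le1$. The facts above then give

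$$H(w)+\|\nabla f(w)\|^2\le C\kappa(1+\|w\|^2).\tag{6}$$

Since $S(\cdot,y)$ is $2$-smooth, $F_w(\cdot,y)$ is $2$-strongly convex and $6$-smooth. Since $\nabla_yF_w=\nabla_yF$, the saddle point of $F_w$ has the form $(p,y_w)$ with $y_w=y^\star(p)$. Its optimality condition is $\nabla\Phi(p)+4(p-w)=\nabla f(p)-\nabla f(w)$. Therefore

$$\|\nabla\Phi(p)+4(p-w)\|\le\|p-w\|.\tag{7}$$

**Lemma 1 (Inner solver).** *Let $R\ge\max\{\kappa,\|w\|,1/\zeta\}$. Step 3 can be carried out with $O(\sqrt\kappa\log^2R)$ evaluations of $\nabla F_w$. These are made at feasible points of norm at most $R^C$, and each may have error $R^{-C}$.*

*Proof.* Let $x(y)=\arg\min_xF_w(x,y)$ and $D(y)=-F_w(x(y),y)$. The map $x(\cdot)$ is $\frac12$-Lipschitz. So $D$ is $\mu$-strongly convex and $2$-smooth on $\mathcal Y$, with gradient $-\nabla_yF(x(y),y)$ and minimizer $y_w$.

We run an accelerated gradient method whose iterates stay feasible. Put $\alpha=\sqrt{\mu/8}$, start from $y=u=0$, and iterate

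$$r=\frac{y+\alpha u}{1+\alpha},\qquad u^+=\Pi_{\mathcal Y}\Big((1-\alpha)u+\alpha r-\frac{2\alpha}\mu g\Big),\qquad y^+=(1-\alpha)y+\alpha u^+,$$

where $\|g-\nabla D(r)\|\le e$. Define $\ell(\cdot)=D(r)+\langle g,\cdot-r\rangle+\frac\mu4\|\cdot-r\|^2$. Young's inequality gives $\ell\le D+\kappa e^2$ on $\mathcal Y$, and

$$D(y^+)\le D(r)+\langle g,y^+-r\rangle+2\|y^+-r\|^2+e^2.$$

We have $y^+-r=\alpha[(1-\alpha)(u^+-u)+\alpha(u^+-r)]$. Convexity of the squared norm yields

$$D(y^+)\le(1-\alpha)\ell(y)+\Big[\alpha\ell(u^+)+(1-\alpha)\tfrac\mu4\|u^+-u\|^2\Big]+e^2.$$

The point $u^+$ minimizes the bracket over $\mathcal Y$, and the bracket is $\frac\mu2$-strongly convex. Comparing with $y_w$ shows that $\mathcal D=D(y)-D(y_w)+\frac\mu4\|u-y_w\|^2$ satisfies

$$\mathcal D^+\le(1-\alpha)\mathcal D+2\kappa e^2.$$

Initially, $D(0)=\|\nabla f(w)\|^2/8$ and $-D(y_w)\le\max_yF_w(w,y)=H(w)$. By (6), $\mathcal D\le R^C$. With $e$ a small enough power of $1/R$, the iterates remain polynomially bounded, and $O(\sqrt\kappa\log R)$ iterations give $\|y-y_w\|\le\zeta/2$.

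To obtain $g$, approximate $x(r)$ by gradient descent from $w$ with step $1/6$. The initial distance is at most $\frac12\|\nabla_xF(w,r)\|\le R^C$. Each step multiplies the distance by at most $2/3$ and adds at most one sixth of the gradient error. Thus $O(\log R)$ steps suffice. One more such solve, at the final $y$, gives $\hat x$. □

**Proposition 1 (Outer loop).** *Algorithm 1, with the rules below, reaches the goal in $O(N)$ iterations. Each iteration uses two client gradients and $O(\sqrt\kappa\Lambda^2)$ evaluations of $\nabla S$. All query points have norm at most $\rho^C$, and every gradient may have error $\rho^{-C}$.*

*Proof.* **NC–SC.** Take $\zeta=1/\rho$. Stop and return $\hat x$ when $\|\hat x-w\|\le\sqrt\epsilon/10$. By (7), $\|\nabla\Phi(p)\|\le5\|p-w\|$. At termination, therefore,

$$\|\nabla\Phi(\hat x)\|\le\sqrt\epsilon/2+5\zeta+2\kappa\zeta\le\sqrt\epsilon.$$

The point $p$ minimizes $H(x)+\langle\nabla f(w),x-w\rangle+2\|x-w\|^2$. Comparing with $w$ and using the smoothness of $f$ gives $\Phi(p)\le\Phi(w)-\frac32\|p-w\|^2$. Hence

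$$\Phi(\hat x)\le\Phi(p)+5\zeta\|p-w\|+\kappa\zeta^2\le\Phi(w)-\|p-w\|^2+14\kappa\zeta^2.$$

A nonterminal iteration has $\|p-w\|\ge\sqrt\epsilon/20$, so it decreases $\Phi$ by at least $\epsilon/800$. There are thus $O(\rho)$ iterations. Each has $\|p-w\|\le1$, so all centers have norm $O(\rho)$. Apply Lemma 1 with $R=O(\rho)$.

**SC–SC.** Suppose $\Phi$ is $\sigma$-strongly convex, with $\mu\le\sigma\le1$. Use $\theta=\sqrt\sigma/4$, and use $\sigma$ in place of $\mu$ in Step 5. The proposition needs $\sigma=\mu$; Corollary 1 uses the general case. Define

$$\mathcal E=\Phi(x)-\Phi^\star+\tfrac\sigma2\|v-x^\star\|^2.$$

First consider an exact step, with $\hat x=p$ and $\hat g=g:=\nabla\Phi(p)$. Squaring (7) gives $\langle g,w-p\rangle\ge\|g\|^2/8$. Expanding the update of $v$ and using strong convexity at $p$ gives

$$\tfrac\sigma2\|v^+-x^\star\|^2\le(1-\theta)\tfrac\sigma2\|v-x^\star\|^2-\theta[\Phi(p)-\Phi^\star]-\theta(1-\theta)\langle g,v-p\rangle+\tfrac1{32}\|g\|^2.$$

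Now use $\Phi(p)\le\Phi(x)-\langle g,x-p\rangle$ and $x+\theta v=(1+\theta)w$:

$$\mathcal E^+\le(1-\theta)\mathcal E-(1-\theta^2)\langle g,w-p\rangle+\tfrac1{32}\|g\|^2\le(1-\theta)\mathcal E.$$

In the actual step, $\|\hat x-p\|\le\zeta$ and $\|\hat g-g\|\le2\zeta$. Since $\sqrt{\Phi-\Phi^\star}$ is $\sqrt\kappa$-Lipschitz, these errors change $\sqrt{\mathcal E^+}$ by at most $2\sqrt\kappa\,\zeta$. As $\mathcal E_0\le2$, we obtain

$$\sqrt{\mathcal E_t}\le\sqrt2\,e^{-\theta t/2}+16\kappa\zeta.$$

Take $\zeta=\kappa^{-3}$. All centers have norm $O(\sqrt\kappa)$, so Lemma 1 applies with $R=\kappa^3$. After $O(\sigma^{-1/2}\log\kappa)$ iterations, $\Phi(\hat x)-\Phi^\star\le C\kappa^{-4}$.

Finish with $\bar y=\Pi_{\mathcal Y}(\hat y+\nabla_yF(\hat x,\hat y))$, allowing gradient error $\zeta$. The projected-gradient inequality gives

$$\varepsilon':=\Phi(\hat x)-F(\hat x,\bar y)\le\tfrac12\|\hat y-y^\star(\hat x)\|^2+\tfrac12\zeta^2\le3\kappa^2\zeta^2.$$

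Consequently,

$$\mathrm{Gap}(\hat x,\bar y)\le\varepsilon'+\tfrac\kappa2\|\nabla_xF(\hat x,\bar y)\|^2\le4\kappa^2[\Phi(\hat x)-\Phi^\star]+3\kappa^2\varepsilon'\le1/\kappa.$$

Restart from $(\hat x,\bar y)$ and renormalize, for $\lceil\log\rho/\log\kappa\rceil$ stages. The function $S$ for a new starting point is a difference of two values of the original $S$, so its cost at most doubles. The total is $O(\sigma^{-1/2}\log\rho)$ iterations. All rescalings are polynomial in $\rho$. This part uses only $\rho\ge\kappa$. □

**Lemma 2 (Evaluating the coupling gradient).** *In global-y, let $\|y\|\le R$ with $R\ge1$, and let $e,\pi\in(0,1)$. Without communication, the server can compute $\nabla S(x,y)$ to error $e$ using:*

- *one B query, or $O(d)$ V queries;*
- *$O(d^2R^2/e^2)$ G queries, deterministically;*
- *$O(dR^2/(e^2\pi))$ G queries, with failure probability at most $\pi$.*

*Proof.* One query gives $\nabla_yS=\nabla_yF$, so only $\nabla_xS$ is at issue. The case B is immediate. With V, forward differences of step $h$ have error at most $h\sqrt d$.

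With G, a $J$-point Riemann sum in (2) has error at most $R^2/J$. Forward differences then have error at most $\sqrt d\,(h+2R^2/(Jh))$. Take $h=e/(2\sqrt d)$ and $J=\lceil8dR^2/e^2\rceil$.

For the randomized bound, draw $t$ uniformly from $[0,1]$ and $\xi\sim\mathcal N(0,I_d)$. Use the estimator $Z\xi$, where

$$Z=\frac1{2h}\langle\nabla_yF(x+h\xi,ty)-\nabla_yF(x-h\xi,ty),\,y\rangle.$$

By (2) and the $2$-smoothness of $S(\cdot,y)$, we have $|\mathbb E_tZ-\langle\nabla_xS,\xi\rangle|\le h\|\xi\|^2$. The bias is thus at most $h\,\mathbb E\|\xi\|^3$, which is at most $e/2$ for small $h$. For fixed $t$, the variable $Z$ is an odd, $R$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb EZ^4\le CR^4$, so $\mathbb E\|Z\xi\|^2\le CdR^2$ by Cauchy–Schwarz. Average independent copies and apply Chebyshev's inequality. □

### A.3 Hard instances

Let $\mathcal Y$ be the whole space. Set $\lambda=2C_1/\kappa\le1$, where $C_1\ge3$ is the universal smoothness bound in Lemma 4.

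#### A.3.1 Two chains

Let $k$ be even and $n=2k$. Take orthonormal vectors $v_1,\dots,v_n$, each in the $x$-space or the $y$-space, and write $s_j=\langle v_j,z\rangle$. We name the primal coordinates $a_1,\dots,a_k$ and the dual ones $b_1,\dots,b_k$, and put $a_0=1$.

*Chain I* has order $b_1,a_1,b_2,a_2,\dots,b_k,a_k$, parameter $m=\lambda^{-1/2}$, and

$$\Gamma=\sum_{j=1}^k(a_{j-1}b_j-b_ja_j).$$

*Chain II* has order $a_1,b_1,b_2,a_2,a_3,b_3,b_4,a_4,\dots,a_k$, parameter $m=1$, and

$$\Gamma=\sum_{j\text{ odd}}\Big[\tfrac12(a_{j-1}-a_j)^2+\vartheta a_jb_j-\tfrac12(b_j-b_{j+1})^2-\vartheta b_{j+1}a_{j+1}\Big],\qquad\vartheta=\sqrt{\lambda(2+\lambda)}.$$

In both chains $s_n=a_k$, and the first term involves only $s_1$. Every other term is a *link* between two consecutive coordinates. Moreover,

$$\max_y\Big[\Gamma-\frac\lambda2\|y\|^2\Big]=\frac{m^2}2\sum_j(a_{j-1}-a_j)^2+\frac{\lambda'}2\sum_ja_j^2,$$

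with $\lambda'=0$ for Chain I and $\lambda'=\lambda$ for Chain II. For Chain II, maximize in the coordinates $b_j\pm b_{j+1}$. Each pair contributes $\frac{2+\lambda}4(a_j-a_{j+1})^2+\frac\lambda4(a_j+a_{j+1})^2$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-\frac12]\cup[\frac12,1]$ and vanishes on $\{0\}\cup[2,\infty)$. Let $U(a)=-\int_0^a\psi$, so $U\ge-2$. Define

$$F_0=\Gamma+\sum_jW(a_j)+\frac\nu2\|x\|^2-\frac\lambda2\|y\|^2,\qquad\Phi_0=\max_yF_0.$$

In SC–SC take $W=0$ and $\nu=\lambda$. In NC–SC take $W(a)=U(a)-\lambda'a^2/2$ and $\nu=10^{-5}/(k+m^2)$.

**Lemma 3 (The last coordinate is needed).** *In SC–SC, the saddle point of $F_0$ has $a_k\ge e^{-k\sqrt{2\lambda}/m}$. In NC–SC, every $x$ satisfies*

$$\nu\|x\|\le\|\nabla\Phi_0(x)\|+1,\tag{8}$$

*and $a_k<\frac12$ implies $\|\nabla\Phi_0(x)\|^2\ge m/1000$.*

*Proof.* In SC–SC, the optimality equations have the solution

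$$a_j=\frac{\cosh((k-j+\frac12)\phi)}{\cosh((k+\frac12)\phi)},\qquad 2\cosh\phi=2+\frac{\lambda+\lambda'}{m^2}.$$

Thus $a_k\ge e^{-k\phi}$ and $\phi\le\sqrt{2\lambda}/m$.

In NC–SC, put $p_j=a_{j-1}-a_j$ for $j\le k$, put $p_{k+1}=0$, and let

$$r_j=m^2(p_{j+1}-p_j)-\psi(a_j).$$

The chain coordinates of $\nabla\Phi_0$ are $r+\nu a$. Summation by parts gives

$$\langle r,a\rangle=m^2\Big(\sum_jp_j^2-p_1\Big)-\sum_j\psi(a_j)a_j\ge-\frac{m^2}4-2k.$$

Hence $\langle\nabla\Phi_0,x\rangle\ge\nu\|x\|^2-m^2/4-2k$, which implies (8). Also $\|\nabla\Phi_0\|^2\ge\|r\|^2-4\cdot10^{-5}$. Since $m\ge1$, it remains to rule out $a_k<\frac12$ together with $\|r\|^2\le m/900$.

Suppose both hold. Let $J\ge0$ be the last index with $a_J\ge1$, and let $I>J$ be the first later index with $a_I<\frac12$. Then $\psi(a_i)=1$ for $J<i<I$. Using $1+r_i\ge\frac12-\frac12r_i^2$, we get

$$m^2p_I\ge m^2p_j+\frac{I-j}2-\frac m{1800}\qquad(J<j\le I).$$

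These $l=I-J$ differences $p_j$ sum to more than $\frac12$. Averaging gives

$$m^2p_I\ge\frac{m^2}{2l}+\frac{l-1}4-\frac m{1800}\ge\frac m3.$$

We claim that $p_j\ge1/(4m)$ for $I\le j\le k+1$. Assume this up to some $j\le k$. Then $a_I,\dots,a_j$ are below $\frac12$, and at most $5m$ of them exceed $-\frac12$. All the others have $\psi=1$. Therefore

$$m^2p_{j+1}=m^2p_I+\sum_{i=I}^j(\psi(a_i)+r_i)\ge\frac m3-\sqrt{5m}\,\|r\|-\frac{\|r\|^2}2\ge\frac m4.$$

The claim follows by induction and contradicts $p_{k+1}=0$. □

#### A.3.2 Flattening the links

Give each $j$ a coordinate subspace $E_j\ni v_j$ inside the $x$-space or the $y$-space. Write $z_E$ for the projection of $z$ onto $E$. We say that $z$ *misses* $v_j$ if

$$|\langle v_j,z\rangle|\le\delta\|z_{E_j}\|.$$

Fix the following smooth functions.

- The cutoff $\beta:\mathbb R\to[0,1]$ is even, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. Put $\gamma(t)=t\beta(t)$.
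- The function $h_0$ satisfies $h_0''=\beta$ and $h_0(0)=h_0'(0)=0$.
- The function $h$ is even, convex, and zero on $[-1,1]$. Its second derivative has compact support and is at least $3\sup|\gamma''|$ on $[2,3]$.

Obtain $F$ from $F_0$ by replacing every link and every term $W(a_j)$ as follows. In the first line, $a$ is primal, $b$ is dual, and $\eta$ is the coefficient of the link.

$$\begin{aligned}
\eta ab&\ \longmapsto\ \eta\big[ab-\tau^2\gamma(a/\tau)\gamma(b/\tau)\big]+|\eta|\tau^2\big[h(a/\tau)-h(b/\tau)\big],\\
\pm\tfrac12(s-s')^2&\ \longmapsto\ \pm\big[\tfrac12(s-s')^2-\tau^2h_0((s-s')/\tau)\big],\\
W(a)&\ \longmapsto\ W(a)\big[1-\beta(a/\tau)\big].
\end{aligned}$$

Each term has its own width $\tau=\delta\sqrt{1+\|z_E\|^2}$, where $E$ is the sum of the spaces $E_j$ of its coordinates. This choice has two consequences. The term depends on $z$ only through $z_E$. It also vanishes near every point that misses all its directions, however large that point is.

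**Lemma 4 (Regularity).** *If $n\delta\le c\lambda$, then $F$ is $C_1$-smooth and $\frac\lambda2$-strongly concave in $y$. In SC–SC it is $\frac\lambda2$-strongly convex in $x$. For Chain II, $\|\nabla^2_{xy}F\|\le C\sqrt\lambda$. In all cases,*

$$\|\nabla F(z)-\nabla F_0(z)\|\le Cn\delta(1+\|z\|).\tag{9}$$

*Proof.* First hold all widths fixed. Each modified link is convex in its primal coordinates and concave in its dual ones. For the first type this follows from $h''\ge3|\gamma''|$ and $|\gamma|\le3$. For the second it follows from $\beta\le1$. The chain terms have a tridiagonal Hessian with bounded entries in the basis $(v_j)$. In Chain II its mixed entries are $O(\vartheta)$. So the stated Hessian bounds hold for fixed widths, with modulus $\lambda$.

Each replacement adds a correction $R(s,\tau)$, where $s$ has one or two entries. These corrections satisfy

$$\|\nabla_sR\|\le C\tau,\qquad|\partial_\tau R|\le C\|s\|,\qquad\|\nabla^2_{(s,\tau)}R\|\le C.$$

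For links, this follows by differentiation, because $\gamma$ has compact support, $h$ and $h_0$ are affine on each tail, and all three vanish at zero. For $W$, use $W(0)=W'(0)=0$, $|W''|\le C$, and $|s|\le3\tau$ on the support of the correction.

The widths satisfy $\|\nabla\tau\|\le\delta$, $\|\nabla^2\tau\|\le\delta^2/\tau$ and $\|s\|\le\tau/\delta$. By the chain rule, each correction has gradient at most $C\tau$, and its Hessian is within $C\delta$ of its fixed-width Hessian. Summing over at most $2n$ terms proves all the claims. □

**Proposition 2 (Hard family).** *For either chain and either class, there are $n=\Theta(mN)$ and $\delta=\rho^{-C}$ with the following property. For every choice of orthonormal $v_j\in E_j$, the function $F$ is an instance with parameters $\kappa,\rho$, and no point that misses $v_n$ meets the goal.*

Thus $n=\Theta(\sqrt\kappa N)$ for Chain I and $n=\Theta(N)$ for Chain II.

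*Proof.* Let $k$ be the largest even integer at most $cmN$, for a small $c$. The quantities $n,m,1/\lambda,1/\nu$ are bounded by powers of $\rho$. Hence $\delta=\rho^{-C}$ meets every smallness requirement below. By Lemma 4, we may take $L=C_1$ and $\mu=\lambda/2$. All modified terms vanish near the origin, so $\|\nabla F(0)\|=1$.

**SC–SC.** We have $\mathrm{Gap}(0)\le\Delta:=1/\lambda$. The saddle points of $F$ and $F_0$ have norm at most $2/\lambda$. By (9) and strong monotonicity, they are within $Cn\delta/\lambda^2$ of each other. By Lemma 3, the latter has $a_k\ge\rho^{-1/6}$.

Suppose $z$ misses $v_n$. Either $\|z-z^\star\|\ge1$, or $\|z\|\le3/\lambda$ and so $|a_k|\le3\delta/\lambda$ at $z$. In both cases $\|z-z^\star\|\ge\frac12\rho^{-1/6}$. Since $\rho\ge\kappa^3$,

$$\mathrm{Gap}(z)\ge\frac\lambda4\|z-z^\star\|^2\ge\frac{\lambda\rho^{-1/3}}{16}>\frac\Delta\rho.$$

**NC–SC.** The maximizer of $F_0(x,\cdot)$ has norm at most $C(1+\|x\|)/\lambda$. Apply (9) at that point, and use strong concavity to compare the two maximizers. This gives

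$$\|\nabla\Phi(x)-\nabla\Phi_0(x)\|\le\frac{Cn\delta}{\lambda^2}(1+\|x\|)\le\frac\nu{200}(1+\|x\|).\tag{10}$$

We have $\Phi_0(x)\ge\frac\nu2\|x\|^2-2k$ and $\Phi_0(0)=m^2/2$. Integrating (10) gives $\Phi(0)-\Phi^\star\le2k+m^2/2+1$. Also $\Phi(0)-F(0)\le\|\nabla_yF(0)\|^2/\lambda\le m^2$, since $\nabla_yF(0)=0$ for Chain II. We may therefore take $\Delta=3(k+m^2)$. Then $\epsilon=C_1\Delta/\rho<m/4000$.

Suppose $x$ misses $v_n$. Either $a_k<\frac12$ or $\|x\|\ge1/(2\delta)$. Lemma 3 gives $\|\nabla\Phi_0(x)\|^2\ge m/1000$ in both cases. By (8), the right side of (10) is then at most $\frac12\|\nabla\Phi_0(x)\|$. Hence $\|\nabla\Phi(x)\|^2\ge m/4000>\epsilon$. □

### A.4 How fast a protocol can follow a chain

Let $\ell_j$ be the modified link between $s_j$ and $s_{j+1}$. Let $F^{[j]}$ be $F$ with every chain term involving an index above $j$ deleted. It is determined by $v_1,\dots,v_j$. For $1\le j<n$,

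$$z\text{ misses }v_{j+1},\dots,v_n\quad\Longrightarrow\quad F=F^{[j]}+\ell_j\ \text{ near }z.\tag{11}$$

An answer to party $i$ at $z$ is determined by $F$ near $z$ and near $(0,z_{-i})$. We call these the two points of the query.

For randomized lower bounds, assign each index an *owner*. Choose the $E_j$ mutually orthogonal, of a common dimension $D$, and inside their owners' blocks. Draw $v_j$ independently and uniformly from the unit sphere of $E_j$. If $z$ misses $v_j$, then so does $(0,z_{-i})$.

**Proposition 3 (Randomized protocols).** *Assume (H). On this random instance, a $T$-round protocol succeeds with probability at most $1/10$ in each of the following cases.*

(a) *The oracle is B and $4T<n$. Among any four consecutive links, each party has a link of which it owns neither endpoint.*

(b) *The oracle is B and $QT+1<n$.*

(c) *The oracle is V, $Q\le d/P$, and $2T+2<n$. The instance is Chain I, with dual indices owned by the server and primal indices by the largest client.*

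*Proof.* Fix the protocol's random seed. In each case we define an idealized run. It assigns an index $j$ to each party in each round and answers that party from $F^{[j]}+\ell_j$. Suppose every idealized query misses all directions above its index. Then (11) and induction show that the real run equals the idealized one. If the output also misses $v_n$, the protocol fails by Proposition 2. It suffices to bound the probabilities of the exceptional events in the idealized run.

(a) Let $D=\lfloor d_{\min}/n\rfloor$, where $d_{\min}$ is the smallest block dimension. In round $t$, give party $i$ an index $j\in\{4t-3,\dots,4t\}$ such that it owns neither endpoint of $\ell_j$. This link does not depend on $z_i$, so it cancels identically in $S_i$.

By induction, everything before round $t$ is determined by $v_1,\dots,v_{4t-4}$. The party's queries and answers in round $t$ are then determined by $v_1,\dots,v_j$. The output is independent of $v_n$. By (5) and (H), the total exceptional probability is at most

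$$2n\big((K+1)QT+1\big)e^{-D\delta^2/2}\le1/10.$$

(b) Use the same $D$. Split each round into $Q$ rounds with one query per party, which can only help the protocol. Use index $j=t$ in the new round $t$. Its queries are determined by $v_1,\dots,v_t$, and its answers by $v_1,\dots,v_{t+1}$. The output is independent of $v_n$, and the same union bound applies.

(c) Take $D=\lfloor d/(Kn)\rfloor$. In round $t$, give the clients index $2t$ and the server index $2t+1$. Everything before this round is determined by $v_1,\dots,v_{2t}$. A party with index $j$ does not own $j+1$. Its answers therefore depend on $v_{j+1}$ only through the numbers $\langle v_{j+1},z\rangle$ at its queries, and they do not depend on later directions.

Fix $l>j$ and condition on all directions except $v_l$. In this round the party makes at most $Q$ adaptive linear measurements of $v_l$. Orthonormalize the projected queries $z_{E_l}$, and pad them to $Q$ vectors. By rotation invariance, applied successively, the coordinates of $v_l$ along these vectors have the same law as its first $Q$ coordinates in a fixed basis.

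The squared projection of $v_l$ onto their span thus has mean $Q/D$. By Markov's inequality, all these queries miss $v_l$ except with probability $Q/(D\delta^2)$. Sum over at most $(K+1)n^2$ triples of party, round and direction. Apply (5) to the output, which is independent of $v_n$. Since $Q\le d/P$, the total is at most $1/10$. □

**Proposition 4 (Deterministic protocols with oracle V).** *In global-y under (H), a correct deterministic protocol satisfies $T(1+Q/d)\ge cn$, where $n$ is the length of Chain I.*

*Proof.* Split each round into $O(1+Q/d)$ rounds. It then suffices to show that a protocol with $Q\le d/8$ and $2T+2<n$ fails. Let each $E_j$ be the whole $x$-space or the whole $y$-space. Fix $v_1,v_2$ arbitrarily. In round $t$, with $v_1,\dots,v_{2t}$ already chosen, proceed as follows.

1. Run the clients, answering from $F^{[2t]}+\ell_{2t}$ with $s_{2t+1}$ replaced by zero. Choose the dual direction $v_{2t+1}$ orthogonal to the at most $2KQ$ points of these queries.
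2. Run the server, answering from $F^{[2t+1]}+\ell_{2t+1}$ with $s_{2t+2}$ replaced by zero. Choose the primal direction $v_{2t+2}$ orthogonal to the at most $2Q$ points of these queries.

This order is legitimate because the parties do not interact while querying. We also require each new direction to be orthogonal to the earlier directions and missed by all points seen so far. After the last round, choose the remaining directions under these two requirements, counting the output as a point.

Each choice is made in a subspace of dimension at least $d/2$, and there are at most $Kdn$ points. By (5), a random unit vector in that subspace fails with probability at most $2Kdn\,e^{-d\delta^2/4}<1$. So suitable directions exist.

It remains to check the answers. Consider a query answered with index $j$. Both of its points miss all later directions and have $s_{j+1}=0$. The derivative of $s_{j+1}$ in the querying party's own block is zero. By (11), the value and the partial gradient that were returned are those of the final $F$. The output misses $v_n$, so Proposition 2 applies. □

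### A.5 Proofs of the main results

*Proof of Theorems 1 and 2.* Proposition 1 requires $O(N)$ exchanges and $M=O(\sqrt\kappa N\Lambda^2)$ evaluations of $\nabla S$. In either setting, one evaluation can be obtained in $O(1)$ rounds with $Q=1$, because

$$\nabla_xS(x,y)=\nabla_xF(x,y)-\nabla_xF(x,y^0),\qquad\nabla_yS=\nabla_yF.$$

This gives $O(M)$ rounds.

In global-y, the server can instead use Lemma 2. If one evaluation costs $J$ queries, the algorithm takes $O(N+MJ/Q)$ rounds. We have $J=O(1)$ for B and $J=O(d)$ for V. Taking the better of the two implementations proves the upper bounds in Theorem 2. For G, take $\pi=c/M$. Then $MJ\le dP$ for the randomized estimator and $MJ\le d^2P$ for the deterministic one. This proves the upper bounds in Theorem 1(i).

For the lower bound in Theorem 1(i), use Chain II, with primal indices owned by client 1 and dual indices by the server. Any four consecutive links include a primal–primal link and a dual–dual link. Proposition 3(a) gives $\Omega(N)$. Theorem 1(ii) follows from Proposition 3(c).

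For Theorem 1(iii), let parties $i\ne i'$ own primal blocks and parties $o\ne o'$ own dual blocks. In local-y, take $i=o=1$ and $i'=o'=2$. Assign the indices of Chain I periodically to $o,i,o',i'$. Any four consecutive links realize all pairs in $\{i,i'\}\times\{o,o'\}$. Every party is absent from at least one of these pairs. Proposition 3(a) gives $\Omega(\sqrt\kappa N)$.

Finally, Proposition 4 and Proposition 3(b), applied to Chain I, give $\Omega(\sqrt\kappa N/q)$ for V and B respectively. Together with $\Omega(N)$, this proves Theorem 2. □

*Proof of Corollary 1.* Let $\bar\kappa=\max\{\kappa_x,\kappa_y,\kappa_{xy}\}$. Rescale $x$ and $y$ separately so that $L_x=\max\{L_y,L_{xy}\}=\frac12$. Then Assumption 1 holds with $L=1$ and $\kappa\le2\bar\kappa^2\le\rho$. The envelope $\Phi$ is strongly convex with modulus $\sigma=1/(2\kappa_x)$. The proof of Proposition 1, with Lemma 2, gives $O(\sqrt{\kappa_x}\log\rho)$ rounds. Exchanging the agents gives $O(\sqrt{\kappa_y}\log\rho)$.

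For the third bound we use Luo et al. (2026, Theorem 1). Given a saddle point within distances $D_x,D_y$ of the start, their method reaches duality gap $\varepsilon$ over the two balls in at most $2+4L_{xy}D_xD_y/\varepsilon$ rounds. Normalize $\mu_x=\mu_y=1$, and take $D_x=D_y=D\ge\|z^0-z^\star\|$ and $\varepsilon=D^2/8$. That gap is at least $\frac12\|z-z^\star\|^2$, so $O(\kappa_{xy})$ rounds halve the distance bound. The local subproblems are strongly convex minimizations to a fixed relative residual, and they take $\bar\kappa^{O(1)}$ gradients each. Since $\mathrm{Gap}(z)\le2\bar\kappa^2\|z-z^\star\|^2$, restarting gives $O(\kappa_{xy}\log\rho)$ rounds.

For the lower bound, take Chain II with $\kappa=c\chi^2$. By Lemma 4, both diagonal condition numbers are at most $\chi^2$, and the mixed one is at most $C\sqrt\kappa\le\chi$. After rescaling, the instance belongs to the class. Proposition 3(a) gives $\Omega(\chi\log\rho)$. □

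*Proof of Theorem 3.* Use the normalization of Appendix A.2. As long as all earlier deliveries were accurate, Proposition 1 and smoothness place each new point or gradient within $\rho^C$ of its tracker. Each repetition of (4) multiplies the expected squared error by at most $1-\omega$.

By Markov's inequality, $O(\omega^{-1}\log(K\rho))$ repetitions make both the error and its failure probability at most any prescribed power of $1/(K\rho)$. Clients project received points onto the feasible set, which does not increase the error. A union bound over all deliveries shows that the tolerances of Proposition 1 hold with probability at least $9/10$. Only exchanges are slowed by compression; the server's own evaluations of $\nabla S$ are not. The round counts in the proof of Theorems 1 and 2 now give the upper bounds.

For the lower bounds, toss one fresh coin in each uplink or downlink phase. With probability $\omega$, all messages in that phase arrive exactly. Otherwise, all are replaced by zero. This compressor satisfies Assumption 2.

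We may assume $T\le n/\omega$. With probability at least $9/10$, at most $20\omega T$ phases succeed. Conditionally on such coins, the run can be simulated by an exact protocol with at most $20\omega T+2$ rounds and $Q(T+1)$ queries per round. Proposition 3(a) applies to this protocol under the strengthened form of (H). If $4(20\omega T+2)<n$, the overall success probability is therefore at most $1/5$. Hence $T=\Omega(n/\omega)$.

The ownership assignments above give $\Omega(N/\omega)$ in global-y and $\Omega(\sqrt\kappa N/\omega)$ in local-y. The bound $\Omega(\sqrt\kappa N/Q)$ from Theorem 2 remains valid under compression. □
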